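# A sharp growth condition for mean field games with control on the acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic mean field games in which the agents control their acceleration $\alpha$. The couplings are $C^2$-bounded and the initial density is bounded with compact support. The running cost $L(x,v,\alpha)$ is $C^2$ with $D^2_{\alpha\alpha}L>0$, lies between $\frac12|\alpha|^2$ and $\frac\Lambda2|\alpha|^2$ up to lower order terms, and satisfies $|D_xL|\lesssim1+|\alpha|^\gamma$. We prove that a solution with bounded density and locally Lipschitz, lower bounded value function exists for all such data if and only if
$$\gamma<3+\sqrt{\Lambda/(\Lambda-1)}.$$
Above this threshold, a single smooth cost with $I\le D^2_{\alpha\alpha}L\le\Lambda I$ rules out solutions for all couplings obeying a prescribed bound. Moreover, for every $\Lambda>1$ and large $\gamma$, there is such a cost for which, without coupling, a smooth initial density becomes monokinetic in finite time.

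## 1 Introduction

Mean field games (MFGs) were introduced by Lasry and Lions [14] to describe equilibria among many small agents. Here the state of an agent is the pair $z=(x,v)\in\mathbb R^{2N}$ formed by its position and velocity. It evolves by
$$x'=v,\qquad v'=\alpha,\tag{1.1}$$
and the agent minimizes
$$J_t(\alpha)=\int_t^T\big(L(z(s),\alpha(s))+F[m(s)](z(s))\big)\,ds+G[m(T)](z(T)).\tag{1.2}$$
With $H(z,p_v)=\max_\alpha(-\alpha\cdot p_v-L(z,\alpha))$, the MFG system in $\mathbb R^{2N}\times(0,T)$ reads
$$\begin{cases}(i)&-\partial_tu-v\cdot D_xu+H(z,D_vu)=F[m(t)],\\ (ii)&\partial_tm+v\cdot D_xm-\operatorname{div}_v\big(D_{p_v}H(z,D_vu)\,m\big)=0,\\ (iii)&m(0)=m_0,\quad u(\cdot,T)=G[m(T)].\end{cases}\tag{1.3}$$

Achdou, Mannucci, Marchi and Tchou [1] studied the case $L=\frac12|\alpha|^2+\frac12|v|^2+l(x,v)$. They obtained a solution in which $u$ is locally Lipschitz and $m$ is bounded and transported by the optimal flow. They also remarked that more general running costs could be allowed, without specifying which. We determine how far one can go among costs with quadratic growth.

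The answer is governed by three features of the model.

1. When the control is the velocity and the Lagrangian is autonomous, no bound on $D_xL$ is needed for minimizers to be Lipschitz, see [9]. For (1.1) this fails, because wherever $v\ne0$ the position acts as a clock.
2. A cost that favours a singular control $\alpha\sim s^{-b}$ along a path with $x\sim s$ should have $|D_xL|\sim|\alpha|^2/s=|\alpha|^{2+1/b}$.
3. If $L$ varies between $\frac12|\alpha|^2$ and $\frac\Lambda2|\alpha|^2$, a constant control is cheaper than the singular one when $1/b<1+\sqrt{\Lambda/(\Lambda-1)}$.

This suggests the critical exponent
$$\gamma_*(\Lambda)=3+\sqrt{\frac{\Lambda}{\Lambda-1}}.\tag{1.4}$$
We prove that it is exact in every dimension. Below $\gamma_*$, the existence and representation theorem of [1] holds, with no growth condition on $D_vL$. From $\gamma_*$ on, it fails. We also construct smooth costs, with $D^2_{\alpha\alpha}L$ as close to the identity as one likes, for which the distribution becomes singular.

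The closest earlier results on MFGs are those of Cannarsa and Mendico [6], for linear dynamics, and of Gianatti and Silva [12], for control-affine dynamics. For quadratic costs, both assume a bound on $D_zL$ with $\gamma=2$. In the calculus of variations, Clarke and Vinter [8] proved partial regularity for higher order problems. Bernis, Bettiol and Mariconda [5] obtained bounded controls from an integrable bound on $D_xL$ along the minimizer. The growth condition of Sarychev and Torres [17], applied to (1.1) with a quadratic cost, allows $\gamma<3$. Note that $\gamma_*>4$ always.

We borrow several ideas. Singular minimizers of smooth problems go back to Ball and Mizel [3], and Sarychev [16] found a Lavrentiev gap in an autonomous second order problem. Reverse Hölder inequalities for minimizers come from Giaquinta and Giusti [13]. The number $\gamma_*-2$ is the sharp integrability exponent for one-dimensional quasiminimizers, due to D'Apuzzo and Sbordone [10] and Martio and Sbordone [15]. Their result does not apply directly: replacing the control by its mean displaces the position at all later times. Repairing this displacement at negligible cost is the main step of the existence proof.

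Section 2 contains the assumptions and the statements. In Section 3 we bound the optimal controls, and in Section 4 the density. The examples are built in Section 5, and the proofs are completed in Section 6. The Appendix treats the case $\gamma=\gamma_*$.

## 2 Assumptions and main results

Let $\mathcal P_1$ be the space of probability measures on $\mathbb R^{2N}$ with finite first moment, endowed with the distance $\mathbf d_1$. The norm $\|\cdot\|_{C^2}$ is the supremum of a function and of its derivatives up to order two.

**Assumptions (H)**

- **(H1)** $F$ and $G$ are continuous on $\mathcal P_1\times\mathbb R^{2N}$, the map $m\mapsto F[m]$ is continuous into $C^2$, and $\|F[m]\|_{C^2}+\|G[m]\|_{C^2}\le M$ for all $m$.
- **(H2)** The probability measure $m_0$ has a bounded, compactly supported density.

**Assumptions (L).** Let $\Lambda>1$ and $\gamma\ge0$. The cost $L$ is $C^2$, $D^2_{\alpha\alpha}L$ is positive definite at every point, and:

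- **(L1)** $L\ge\frac12|\alpha|^2-C_0(1+|\alpha|)$;
- **(L2)** for every $R$, $L\le\frac\Lambda2|\alpha|^2+C_R(1+|\alpha|)$ when $|z|\le R$;
- **(L3)** for every $R$, $|D_xL|\le C_R(1+|\alpha|^\gamma)$ when $|z|\le R$.

The cost of [1] satisfies (L) for all $\Lambda>1$ and $\gamma\ge0$. We call $L$ *$\Lambda$-elliptic* if it is $C^\infty$ and $I\le D^2_{\alpha\alpha}L\le\Lambda I$.

**Definition 2.1.** A *solution* of (1.3) is a pair $(u,m)$ satisfying (iii) such that:

1. $u\in W^{1,\infty}_{\rm loc}(\mathbb R^{2N}\times[0,T])$ is bounded from below and solves (i) in the viscosity sense;
2. $m\in C([0,T];\mathcal P_1)$ has a bounded density and solves (ii) in the sense of distributions.

An *equilibrium* is a probability measure on paths, with time marginals $m\in C([0,T];\mathcal P_1)$ and $m(0)=m_0$, which is concentrated on optimal trajectories for $J_0$.

This is the notion of solution of [1], to which we have added the lower bound on $u$ proved there. Equilibria are understood as in [6, 12].

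**Theorem 2.1.** *Assume (H) and (L) with $\gamma<\gamma_*(\Lambda)$.*

1. *System (1.3) has a solution $(u,m)$, with $u$ locally semiconcave in $z$.*
2. *For a.e. initial state, the optimal trajectory is unique and solves*
$$x'=v,\qquad v'=-D_{p_v}H(z,D_vu(z,s)).\tag{2.1}$$
*The measure $m(t)$ is the image of $m_0$ by these trajectories.*
3. *If $\int(F[m_1]-F[m_2])\,d(m_1-m_2)\ge0$ for all $m_1,m_2$, and likewise for $G$, the equilibrium is unique.*

**Theorem 2.2.** *Let $N\ge1$, $T,M>0$, $\Lambda,q>1$ and $\gamma>\gamma_*(\Lambda)$. There is a $\Lambda$-elliptic cost satisfying (L) with the following properties.*

1. *For all $F,G,m_0$ satisfying (H) with the constant $M$, system (1.3) has no solution.*
2. *If $F=G=0$, there is $m_0\in C_c^\infty$ such that, in every equilibrium, $m(t)\notin L^q$ for all $t\in(0,T]$.*

**Proposition 2.1.** *If $\gamma=\gamma_*(\Lambda)$, then for all $N$ and $T$ there is a $C^\infty$ cost satisfying (L) for which (1.3), with $F=G=0$, has no solution for any $m_0$.*

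**Theorem 2.3.** *There is a function $\Lambda_0:(4,\infty)\to[1,\infty)$, with $\Lambda_0(\gamma)\to1$ as $\gamma\to\infty$, for which the following holds. Let $\gamma>4$, $\Lambda>\Lambda_0(\gamma)$, $N\ge1$, $M>0$ and $0<t_0<T$. There are a $\Lambda$-elliptic cost satisfying (L), a density $m_0\in C_c^\infty$ and a point $z_*\in\mathbb R^2$ such that:*

1. *for all $F,G$ satisfying (H1) with the constant $M$, and in every equilibrium, each pair $(x_i,v_i)$ of almost every agent passes through $z_*$ before time $t_0$, and $m\notin L^\infty$;*
2. *if $F=G=0$, the equilibrium is unique, and for all $t\in[t_0,T]$ the measure $m(t)$ is concentrated on a fixed graph $\{v=V(x)\}$ with $V$ continuous.*

**Remark 2.1.** Part 1 of Theorems 2.2 and 2.3 covers strictly monotone couplings. For $N=1$, our costs equal $\frac\Lambda2\alpha^2+\frac12v^2+\text{const}$ outside a compact set of states. We do not claim that $\Lambda_0$ is optimal, nor that the cost in Proposition 2.1 can be taken $\Lambda$-elliptic.

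## 3 The optimal control problem

Fix $\overline m\in C([0,T];\mathcal P_1)$ and put $f(z,s)=F[\overline m(s)](z)$ and $g=G[\overline m(T)]$. Let $u(z,t)$ be the infimum of the corresponding cost (1.2) over $\alpha\in L^2$.

By (L1), (L2) and comparison with $\alpha=0$, optimal controls exist and are bounded in $L^2$, uniformly for $|z|\le R$. Dynamic programming and concatenation of optimal trajectories hold as in [1, Lemma 3.1]. Constants in this section depend on $R,T,M,N$ and the constants in (L), but not on $\overline m$.

**Lemma 3.1.** *The following statements do not require (L3).*

*(a) If $u$ is locally Lipschitz, optimal controls are bounded, locally uniformly in the initial state.*

*(b) A locally Lipschitz viscosity solution $\tilde u$ of (1.3)-(i), with data $f,g$, which is bounded from below coincides with $u$.*

*Proof.* (a) Along an optimal trajectory, $L+f=-\frac d{ds}u(z(s),s)\le C(1+|\alpha|)$ a.e. The claim follows from (L1).

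(b) On a compact set, $D\tilde u$ is bounded. There $\tilde u$ also solves the Bellman equation with controls restricted to $|\alpha|\le C'$, for every large $C'$. Solutions of that equation are unique in cones of dependence [4, Ch. III]. Hence
$$\tilde u(z,t)=\min_{|\alpha|\le C'}\Big\{\int_t^{t'}(L+f)\,ds+\tilde u(z(t'),t')\Big\}$$
when $t'-t$ is small, locally uniformly in $z$.

Iterating gives $\tilde u\le J_t(\alpha)$ for bounded controls, so $\tilde u\le u$ by density. Conversely, concatenate minimizers to obtain a trajectory along which $\tilde u+\int(L+f)$ is constant. Since $\tilde u$ is bounded from below, (L1) bounds its control in $L^2$. The trajectory therefore stays in a ball and reaches time $T$, which gives $\tilde u\ge u$. ∎

In the rest of Sections 3 and 4 we assume $\gamma<\gamma_*$ and, without loss of generality, $\gamma>4$. Put
$$k=\sqrt{1-1/\Lambda},\qquad \mu_*=\frac{1-k}{1+k},\qquad\text{so that}\qquad\gamma_*=3+\frac1k=2+\frac2{1-\mu_*}.$$

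### 3.1 Decay of the energy

Let $\alpha$ be optimal from $(z,t)$ with $|z|\le R$. Extend it by zero after $T$ and write $h=1+|\alpha|$. Then $\alpha$ minimizes $\int_t^\infty\tilde L\,ds$, where
$$\tilde L=L+f+v\cdot D_xg+\alpha\cdot D_vg\quad(s\le T),\qquad \tilde L=\tfrac12|\alpha|^2\quad(s>T).$$
All competitors below are bounded in $L^2$. Their trajectories thus stay, up to time $T$, in a fixed ball on which
$$\tfrac12|\alpha|^2-C(1+|\alpha|)\le\tilde L\le\tfrac\Lambda2|\alpha|^2+C(1+|\alpha|),\qquad|D_x\tilde L|\le C(1+|\alpha|)^\gamma.\tag{3.1}$$

Throughout, $I\subset[t,\infty)$ is an interval of length at most $1$, and $\langle\cdot\rangle_I$ is the mean over $I$. Let $P_I$ be the $L^2(I)$ projection onto affine functions. Replacing $\alpha$ by $P_I\alpha$ on $I$ leaves the state unchanged after $I$, and $|P_I\alpha|\le4\langle|\alpha|\rangle_I$. Minimality gives
$$\int_I|\alpha|^2\le\Lambda\int_I|P_I\alpha|^2+C\int_Ih.\tag{3.2}$$
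In particular $\langle h^2\rangle_I\le C\langle h\rangle_I^2$ for every $I$. By Gehring's lemma [11], there is $\varepsilon\in(0,2]$ such that
$$\langle h^{2+\varepsilon}\rangle_I\le C\langle h^2\rangle_I^{1+\varepsilon/2}\qquad\text{for every }I.\tag{3.3}$$

The next lemma is a differential form of Hardy's inequality.

**Lemma 3.2.** *Let $\beta\in L^2(0,1;\mathbb R^d)$, and let $E_j(r)$ be its squared distance in $L^2(0,r)$ from the polynomials of degree less than $j$. For $\mu\in(0,1)$ and $j\in\{0,1\}$, put $n=2j+1$ and*
$$k_j=\frac{n-\mu}{n+\mu},\qquad\Psi_j(r)=\frac2{n+\mu}\,\frac{k_jE_j(r)+E_{j+1}(r)}{r^\mu}.$$
*Then $r^{\mu+1}\Psi_j'\ge k_j^2E_j-E_{j+1}$ a.e.*

*Proof.* Set $A_0=\int_0^r\beta$, $A_1=\int_0^r(2s-r)\beta\,ds$, $\beta_0=\beta(r)$ and $\beta_1=\beta(r)-A_0/r$. Then
$$S:=E_j-E_{j+1}=n|A_j|^2r^{-n},\qquad A_j'=r^j\beta_j,\qquad E_j'=|\beta_j|^2.$$
With $c=(n+\mu)/(2n)$, we have $nc^2\Psi_j=r^{-\mu}(E_j-cS)$. Therefore
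$$nc^2r^{\mu+1}\Psi_j'=r|\beta_j|^2-2cn\,r^{-j}A_j\cdot\beta_j+2nc^2S-\mu E_j\ge nc^2S-\mu E_j .$$
It remains to observe that $1-\mu/(nc^2)=k_j^2$. ∎

**Lemma 3.3.** *With $b=\min\{\frac12,\frac2{\gamma_*-1}\}$, we have $\langle h^2\rangle_I\le C|I|^{-2b}$.*

*Proof.* For $b=\frac12$, this is the $L^2$ bound. Otherwise $b=2k/(2k+1)$. Apply Lemma 3.2 to a translate of $\alpha$, with $\mu=1-2b$. Then $k_0=2k$ and $k_1>\frac12$, so $k_0k_1>k$. By (3.2),
$$E_2\le k^2E_0+C\big(r+\sqrt{rE_0}\big)\le(k_0k_1)^2E_0+Cr.$$
Hence $\Psi=k_1^2\Psi_0+\Psi_1$ satisfies $\Psi'\ge-Cr^{-\mu}$. It follows that $r^{-\mu}E_0(r)\le C\Psi(r)\le C\Psi(1)+C\le C$. ∎

This exponent is not sharp, but it is good enough to control the displacement in the next proof.

**Proposition 3.1.** *For every $\mu\in(0,\mu_*)$, there is $K$ such that $\int_Ih^2\le K|I|^\mu$ for every $I$.*

*Proof.* Suppose the inequality fails for a large $K$ on some interval, and move its left endpoint to $0$. Let $\tau$ be the largest $r\le1$ with $\int_0^rh^2\ge Kr^\mu$. The $L^2$ bound gives $\tau\le(C/K)^{1/\mu}$. With $\lambda^2=K\tau^{\mu-1}$,
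$$\int_0^\tau h^2=\lambda^2\tau,\qquad\int_0^{\theta\tau}h^2\le\theta^\mu\lambda^2\tau\quad\text{for }1\le\theta\le1/\tau.\tag{3.4}$$
As $K\to\infty$, we have $\tau\to0$ and $\lambda\to\infty$. By Lemma 3.3, also
$$\lambda^{\gamma-1}\tau^2\le C\tau^{2-(\gamma-1)b}\longrightarrow0.\tag{3.5}$$

*Step 1: an interval on which a constant control is cheaper.* Apply Lemma 3.2 to $h$, with $j=0$ and the exponent $\mu_*$, so that $k_0=k$. Fix $\Theta>1$ with $4\Theta^{\mu-\mu_*}\le k/2$. By (3.4),
$$\Psi_0(\tau)\ge k\lambda^2\tau^{1-\mu_*},\qquad\Psi_0(\Theta\tau)\le\tfrac k2\lambda^2\tau^{1-\mu_*}.$$
Integrating the inequality of the lemma, we find $r\in[\tau,\Theta\tau]$ with $E_1(r)-k^2E_0(r)\ge\eta\lambda^2\tau$, where $\eta=k\mu_*/2$. Thus
$$\int_0^rh^2-\frac\Lambda r\Big(\int_0^rh\Big)^2\ge\eta\lambda^2\tau.$$
Replace $\alpha$ on $(0,r)$ by its mean. By (3.1), this saves at least $\frac\eta2\lambda^2\tau-C\Theta\lambda\tau$ on $(0,r)$. At time $r$ the velocity is unchanged, and the position is displaced by a vector $d$ with $|d|\le2\Theta^2\lambda\tau^2$.

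*Step 2: removing the displacement.* Take integers $n_1\ge\Theta$ and $n_2\geq 1$. By (3.4), one of the intervals $(in_1\tau,(i+1)n_1\tau)$, $1\le i\le n_2$, call it $I'$, satisfies
$$\int_{I'}h^2\le n_2^{-1}\big((n_2+1)n_1\big)^\mu\lambda^2\tau .$$
Keep the control $\alpha$ between $r$ and $I'$. On $I'$, add to it the affine function $\beta$ with zero mean that cancels $d$. Then
$$\int_{I'}|\beta|^2=\frac{12|d|^2}{(n_1\tau)^3}\le48\,\Theta^4n_1^{-3}\lambda^2\tau .$$
After $I'$, the two trajectories coincide. The extra cost on $I'$ is at most $C\int_{I'}(h^2+|\beta|^2)$. Choosing first $n_1$ and then $n_2$ large, independently of $K$, makes it at most $\frac\eta4\lambda^2\tau$.

*Step 3: the cost of carrying the displacement.* Between $r$ and $I'$, only the positions differ. By (3.1), the integrands differ by at most
$$C\min\{h^2,|d|h^\gamma\}\le C|d|^{\vartheta}h^{2+\varepsilon},\qquad\vartheta=\frac{\varepsilon}{\gamma-2}<1.$$
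Use (3.3) and (3.4) on $(0,(n_2+1)n_1\tau)$. The integral of this difference is at most $C'(\lambda^{\gamma-1}\tau^2)^\vartheta\lambda^2\tau$, with $C'$ independent of $K$.

By (3.5), the competitor is strictly cheaper than $\alpha$ when $K$ is large. This is a contradiction. ∎

### 3.2 Boundedness of the optimal controls

For $\epsilon>0$, let $\max_\epsilon$ be a regularized maximum of two variables. It is smooth and convex, and its partial derivatives are nonnegative with sum one. It lies between $\max$ and $\max+\epsilon$, and equals $\max$ when its arguments differ by at least $\epsilon$.

**Proposition 3.2.** *The value function is locally Lipschitz, and all optimal controls from $|z|\le R$ satisfy $|\alpha|\le C$.*

*Proof. Step 1.* Assume in addition that $D_zL$ is bounded, uniformly in $\alpha$, on bounded sets of states. Convexity and (L1)–(L2) give $|D_\alpha L|\le Ch$. The first variation then yields a Lipschitz costate $p=(p_x,p_v)$ with
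$$p_x'=-D_x(L+f),\quad p_v'=-p_x-D_v(L+f),\quad p(T)=Dg(z(T)),\quad p_v=-D_\alpha L.\tag{3.6}$$
In particular, $\alpha=-D_{p_v}H(z,p_v)$ is continuous on $[t,T]$. We bound $\bar h=\max h$ without using the additional assumption quantitatively.

The energy $e=H(z,p_v)=\alpha\cdot D_\alpha L-L$ satisfies
$$c\,h^2-C\le e\le Ch^2.$$
For the lower bound, (L2) gives $e\ge c|p_v|^2-C$, while $\alpha\cdot D_\alpha L\ge L(z,\alpha)-L(z,0)$ gives $|p_v|\ge|\alpha|/4-C$. The latter inequality also shows that $h(T)\le C$.

In the derivative of $e$, the terms containing $D_vL$ cancel:
$$e'=-v\cdot D_xL+\alpha\cdot(p_x+D_vf).$$
Since $|p_x|\le C\int h^\gamma+C\le C\bar h^{\gamma-2}$, we obtain $|e'|\le C\bar h^\gamma$. If $\bar h$ is large, it follows that $h\ge c\bar h$ on an interval of length $c\bar h^{2-\gamma}$ to the right of a maximum point. This interval ends before $T$, because $h(T)\le C$. Proposition 3.1 now gives
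$$\bar h^2\le C\bar h^{(\gamma-2)(1-\mu)}.$$
For $\mu$ close to $\mu_*$, the exponent on the right is less than $2$. Hence $\bar h\le C$.

*Step 2.* In general, choose $\Lambda'>\Lambda$ with $\gamma<\gamma_*(\Lambda')$, and put
$$L_n=\max\nolimits_1\big(L,\tfrac{\Lambda'}2|\alpha|^2-n\big).$$
These costs satisfy (L) for $(\Lambda',\gamma)$, uniformly in $n$. On bounded sets of states they are independent of $z$ for large $|\alpha|$. By Step 1, their optimal controls $\alpha_n$ are uniformly bounded.

Let $\alpha^*$ be optimal for $L$, and let $J_t^n$ be the functional associated with $L_n$. By dominated convergence,
$$J_t(\alpha_n)\le J^n_t(\alpha_n)\le J_t^n(\alpha^*)\longrightarrow J_t(\alpha^*).$$
The infimum defining $u$ can therefore be restricted to $|\alpha|\le C$. This makes $u$ locally Lipschitz in $z$ and, by dynamic programming, in $t$, with constants independent of $\overline m$. Lemma 3.1(a) concludes the proof. ∎

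## 4 The continuity equation

We keep $\overline m$ fixed. Constants may now depend on $L$ itself.

**Proposition 4.1.** *The function $u(\cdot,s)$ is locally semiconcave. For a.e. $z$, the optimal trajectory $\Phi_s(z)$ from $(z,0)$ is unique and solves (2.1). The image $m(s)$ of $m_0$ by $\Phi_s$ solves (1.3)-(ii), and $\|m(s)\|_\infty\le e^{Cs}\|m_0\|_\infty$.*

*Proof.* Optimal controls are bounded, so every optimal trajectory satisfies (3.6). Equivalently,
$$z'=-D_p\mathcal H,\qquad p'=D_z\mathcal H,\qquad\mathcal H=-v\cdot p_x+H(z,p_v)-f(z,s).\tag{4.1}$$
This vector field is $C^1$ in $(z,p)$.

Freeze the control on $[s,T]$ and vary the state at time $s$. The cost is a $C^2$ function of that state, with gradient $p(s)$ at $z(s)$. For $\tilde z$ in a ball, we obtain
$$u(\tilde z,s)\le u(z(s),s)+p(s)\cdot(\tilde z-z(s))+C|\tilde z-z(s)|^2.\tag{4.2}$$
This proves semiconcavity.

If $u(\cdot,s)$ is differentiable at a point, then (4.2) determines the costate there, and (4.1) gives uniqueness of the optimal trajectory from that point. Conversely, every reachable gradient is the initial costate of an optimal trajectory, by passage to the limit in (4.1). Uniqueness thus implies differentiability, see [7, Proposition 3.3.4].

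By Alexandrov's theorem [18, Theorem 14.25], there is a set $\Sigma$ of full measure on which $Du(\cdot,0)$ exists and is differentiable relative to $\Sigma$, with symmetric derivative. Let $z\in\Sigma$. By concatenation, the optimal trajectory from $(\Phi_s(z),s)$ is unique. Hence $p(s)=Du(\Phi_s(z),s)$. This proves (2.1), and backward uniqueness for (4.1) shows that $\Phi_s$ is injective on $\Sigma$.

Let $Z(s)$ and $P(s)$ be the derivatives of $\Phi_s$ and $p(s)$ with respect to $z\in\Sigma$. They solve the linearization of (4.1), which preserves the symmetry of $Z^TP$. Applying (4.2) to two neighbouring trajectories gives $Z^TP\le2CZ^TZ$. As long as $Z$ is invertible, $PZ^{-1}$ is therefore symmetric and bounded from above. Since $D^2_{pp}\mathcal H$ is nonnegative and bounded,
$$(\log\det Z)'=-\operatorname{tr}D^2_{pz}\mathcal H-\operatorname{tr}\big(D^2_{pp}\mathcal H\,PZ^{-1}\big)\ge-C.$$
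Thus $Z$ remains invertible and $\det Z(s)\ge e^{-Cs}$.

The area formula for injective, approximately differentiable maps [2, Lemma 5.5.3] gives $m(\Phi_s(z),s)\det Z(s)=m_0(z)$, and the bound follows. Differentiating test functions along (2.1) gives (1.3)-(ii). ∎

## 5 Singular running costs

In this section $N=1$ and $\gamma>4$. Put
$$a=1-\frac1{\gamma-2}\in\Big(\frac12,1\Big),\qquad Q=\frac{a^2}{2a-1}.$$
Since $1-1/Q=(\gamma-3)^{-2}$, we have $Q<\Lambda$ exactly when $\gamma>\gamma_*(\Lambda)$.

Where $v>0$, we parametrize trajectories by $x$ and use
$$w=\tfrac23(v^{3/2}-1),\qquad\beta=\frac{dw}{dx}=\frac\alpha{\sqrt v},\qquad\text{so that}\qquad\alpha^2\,ds=\beta^2\,dx.$$
The state $z_*=(0,1)$ becomes the origin of the $(x,w)$ plane. Write $x^{[c]}=\operatorname{sgn}(x)|x|^c$. For $x\ne0$, introduce the self-similar variables
$$y=w/x^{[a]},\qquad\sigma=|x|^{1-a}\beta,\qquad\text{for which}\qquad x\frac{dy}{dx}=\sigma-ay.$$
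Let $\Gamma$ be the curve $w=x^{[a]}$. Its control is square integrable but unbounded.

We treat two cases together:

- **(A)** $\gamma>\gamma_*(\Lambda)$ and $\Omega=\{x>0\}$;
- **(B)** $\Lambda>\Lambda_0(\gamma)$ and $\Omega=\mathbb R^2\setminus\{0\}$, where $\Lambda_0$ is defined in the next proof.

### 5.1 Construction of the cost

For a function $U=-x^{[2a-1]}\phi(y)$, we have
$$U_x+\beta U_w=-|x|^{2a-2}\ell_y(\sigma),\qquad\ell_y(\sigma):=(\sigma-ay)\phi'(y)+(2a-1)\phi(y).\tag{5.1}$$

**Lemma 5.1.** *In both cases, there are $\kappa\in(1,\Lambda)$ and $U\in C^\infty(\Omega)$ of this form such that*
$$U_w^2<2\Lambda U_x\ \text{ in }\Omega,\qquad\phi(1)=\kappa Q/2,\qquad\phi'(1)=\kappa a.\tag{5.2}$$
*Moreover, for some $\Lambda'<\Lambda$,*
$$\kappa Q\,(\tau_1^{2a-1}+\tau_2^{2a-1})\le\Lambda'\,\frac{(\tau_1^a+\tau_2^a)^2}{\tau_1+\tau_2}\tag{5.3}$$
*for all $\tau_2>0$, with $\tau_1=0$ in case (A) and any $\tau_1>0$ in case (B).*

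*Proof.* For $x\neq0$, the inequality in (5.2) reads
$$\mathcal G(y,\phi,\phi'):=\frac{\phi'^2}{2\Lambda}-ay\phi'+(2a-1)\phi<0.$$
We first disregard the condition on $\phi'(1)$.

In case (A), choose $\kappa>1$ and $c_1$ with $\kappa Q<c_1<\Lambda$. Put $\phi=\frac12c_1y^2-\frac12(c_1-\kappa Q)$. Then
$$\mathcal G=\tfrac12c_1y^2(c_1/\Lambda-1)-\tfrac12(2a-1)(c_1-\kappa Q)<0,$$
and (5.3) holds with $\Lambda'=c_1$.

In case (B), define $\rho>0$ by $X^2+W^2=1$, where $X=x/\rho$ and $W=w/\rho^a$. Put
$$U^0=\tfrac12x\rho^{2a-2}-(2a-1)w\rho^{a-1}.$$
This function is odd, smooth in $\Omega$, and homogeneous of degree $2a-1$ under $(x,w)\mapsto(\lambda x,\lambda^aw)$. Since $\rho_x=X/(X^2+aW^2)$, we have $0\le X\rho_x\le1$ and $|W\rho_x|\le1$. Consequently
$$U^0_x\ge(2a-1)(a-\tfrac12)\rho^{2a-2}>0.$$
Also $U^0(0,1)<0$, so $U^0(1,c)<0$ for large $c$. Let $U^1$ be the positive multiple of $U^0(x,cw)$ with $U^1(1,1)=-Q/2$, and define
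$$\Lambda_0(\gamma)=\max\Big\{1,\ \sup_\Omega\frac{(U^1_w)^2}{2U^1_x}\Big\}.$$
This is finite by homogeneity. As $a\to1$, the function $U^0$ tends to $\frac12x-w$ locally in $C^1(\Omega)$. We can then take $c=1$, and $\Lambda_0\to1$.

Set $U=\kappa U^1$ with $1<\kappa<\Lambda/\Lambda_0$, and $\Lambda'=\kappa\Lambda_0$. Then $\frac{\Lambda'}2\beta^2+U_x+\beta U_w\ge0$. Integrating along the chord joining the points of $\Gamma$ with abscissas $-\tau_1$ and $\tau_2$ gives (5.3).

It remains to correct the slope. The convex function $\mathcal G(1,\phi(1),\cdot)$ is negative at $\phi'(1)$. At $\kappa a$ it equals $\frac12\kappa a^2(\kappa/\Lambda-1)<0$. It is therefore negative near the segment joining these two numbers. Take $\omega\in C_c^\infty(\mathbb R)$ with $\omega(0)=0$, $\omega'(0)=1$ and $-\eta\le\omega'\le1$, and add
$$(\kappa a-\phi'(1))\,\epsilon\,\omega\big((y-1)/\epsilon\big)$$
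to $\phi$. If first $\eta$ and then $\epsilon$ are small, $\mathcal G$ stays negative. ∎

Put $A(y)=ay-\nu(y-1)$, with $\nu=2q/(q-1)$ in case (A) and $\nu=0$ in case (B). Let $\delta>0$ be small. In particular, we require
$$1+4\Lambda\delta<(1-\delta)^2\Lambda/\Lambda'.\tag{5.4}$$

Choose a smooth $\psi$ with $\kappa\le\psi''\le\Lambda$, with $\psi=\frac\Lambda2\sigma^2$ for $\sigma\le\delta$, and with $\psi''=\kappa$ for $\sigma\ge2\delta$. Fix $\theta\in C_c^\infty((\frac14,2);[0,1])$, independent of $\delta$ and equal to $1$ near $a$. For $|y-1|\le\delta$, set
$$\psi_y(\sigma)=\psi(\sigma)+\theta(\sigma)\big[\ell_y(\sigma)-\psi(A(y))-\psi'(A(y))(\sigma-A(y))\big].$$
By (5.2), $\ell_1$ is the tangent to $\frac\kappa2\sigma^2$ at $\sigma=a$. The bracket is thus an affine function with coefficients $O(\delta)$. For small $\delta$, it follows that $1\le\psi_y''\le\Lambda$ and that $\ell_y$ is tangent to $\psi_y$ at $A(y)$.

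Take $\chi_\pm\in C_c^\infty((1-\delta,1+\delta);[0,1])$ as follows:

- in case (A), $\chi_-=0$ and $\{\chi_+=1\}=[1-\frac\delta2,1+\frac\delta2]$;
- in case (B), $\{\chi_-=1\}=[1-\frac\delta2,1+\frac\delta2]$ and $\{\chi_+=1\}=\{1\}$.

With $\chi=\chi_\pm(y)$ for $\pm x>0$, and $\chi=0$ for $x=0$, define
$$\mathcal L(x,w,\beta)=(1-\chi)\tfrac\Lambda2\beta^2+\chi\,|x|^{2a-2}\psi_y(\sigma).$$
This equals $\frac\Lambda2\beta^2$ unless $|x|^{1-a}\beta\ge\delta$. Hence $\mathcal L$ is smooth, also across $x=0$, and
$$1\le\mathcal L_{\beta\beta}\le\Lambda,\qquad\tfrac12\beta^2\le\mathcal L\le\tfrac\Lambda2\beta^2,\qquad|\mathcal L_x|\le C\frac{\beta^2}{|x|}\mathbf 1_{\{|x|^{1-a}\beta\ge\delta\}}\le C|\beta|^\gamma.\tag{5.5}$$
By (5.1) and (5.2),
$$\mathcal L+U_x+\beta U_w\ge0\ \text{ in }\Omega,\quad\text{with equality iff }\chi=1\text{ and }\sigma=A(y).\tag{5.6}$$
The condition $\sigma=A(y)$ means $x\,dy/dx=-\nu(y-1)$.

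We now define a set $\mathcal Z$ of initial states and their *reference trajectories* on $[0,T]$.

- In case (A), $\mathcal Z=\{z_*\}\cup\{0<x\le1,\ |y-1|\le\delta/2\}$. The reference trajectory from $z_*$ follows $\Gamma$. The others keep $(y-1)x^\nu$ constant.
- In case (B), $\mathcal Z=\{-2x_0\le x\le-x_0,\ |y-1|\le\delta/2\}$. The reference trajectories keep $y$ constant until they reach $z_*$, and then follow $\Gamma$. We take $x_0<t_0/4$ so small that $v\ge\frac12$ along them. They then reach $z_*$ before time $t_0$.

All these trajectories lie in a compact set $\mathcal K\subset\{v>0\}$, on which $U$ is bounded.

In case (A), we must extend $U$. Replace it by $\Upsilon(U)$, where $\Upsilon$ is smooth, $0\le\Upsilon'\le1$, $\Upsilon$ is the identity above a negative level lower than $\inf_{\mathcal K}U$, and $\Upsilon$ is constant near $-\infty$. Extend the result by that constant to $x\le0$, except that $U(z_*)=0$. The new $U$ is smooth away from $z_*$ and bounded near it. The inequality in (5.6) persists, because $\mathcal L\ge0$.

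When a trajectory leaves $z_*$, we have $w^2/x\le\int_0^x\beta^2\to0$, so $U\to0$. Thus $U$ is right-continuous along trajectories and can only jump upwards. In case (B), $U$ is continuous, with $U(z_*)=0$.

Take $\zeta\in C_c^\infty(\{v>0\};[0,1])$ equal to $1$ on an open set $\mathcal O\supset\mathcal K$. Put
$$\hat U=\zeta U,\qquad L^1=\zeta v\,\mathcal L(x,w,\alpha/\sqrt v)+(1-\zeta)\tfrac\Lambda2\alpha^2,\qquad\mathcal D=L^1+v\hat U_x+\alpha\hat U_v.$$
In $\mathcal O\setminus\{z_*\}$ we have $\mathcal D=v(\mathcal L+U_x+\beta U_w)\ge0$. Outside $\mathcal O$ we have $\mathcal D\ge-C_1$ for some $C_1>0$.

Choose a smooth $l\ge0$ that vanishes near $\mathcal K$, is at least $C_1$ outside $\mathcal O$, and equals $\frac12v^2+C_1$ outside a compact set. Choose $g_0\in C_c^\infty$ with $g_0\ge\hat U$, and with equality at the endpoints of the reference trajectories. This is possible because these endpoints stay away from $z_*$. Finally, set
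$$L=L^1+l+v\,\partial_xg_0+\alpha\,\partial_vg_0.\tag{5.7}$$
By (5.5), this cost is $\Lambda$-elliptic and satisfies (L).

### 5.2 The optimal trajectories

**Lemma 5.2.** *If $f=g=0$ and $z\in\mathcal Z$, the reference trajectory is the unique optimal trajectory from $(z,0)$.*

*Proof.* Any trajectory meets $z_*$ finitely many times, since $x'=1$ at those times. Integrating between them, and using $g_0\ge\hat U$ and the sign of the jumps, we get
$$\int_0^TL\,ds\ge\hat U(z)-g_0(z)+\int_0^T(\mathcal D+l)\,ds .$$
The last integrand is nonnegative. For the reference trajectory it vanishes and equality holds. That trajectory is therefore optimal, and every optimal trajectory has $\mathcal D+l=0$ a.e.

Suppose an optimal trajectory agrees with the reference one up to a time $s_1<T$. Just after $s_1$, it lies in $\mathcal O$ and the truncation $\Upsilon$ is inactive. By (5.6), $\chi=1$ and $x\,dy/dx=-\nu(y-1)$ there.

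If $z(s_1)\ne z_*$, this equation determines the continuation. If $z(s_1)=z_*$, then $y=1$. Indeed, in case (A) the function $y-1=cx^{-\nu}$ must be bounded, and in case (B) we have $\{\chi_+=1\}=\{1\}$. The two trajectories thus agree beyond $s_1$. ∎

The singularity survives perturbations of the costs.

**Lemma 5.3.** *There is $\epsilon>0$ with the following property. Let $f(z,s)$ and $g(z)$ be continuous and $C^1$ in $z$, with $|f|,|D_zf|,|g|,|Dg|\le\epsilon$.*

- *In case (A), every optimal control from $(z_*,0)$ is unbounded.*
- *In case (B), every optimal trajectory starting from $\mathcal Z$ at time $0$ passes through $z_*$ before time $t_0$.*

*Proof.* Fix a small $\tau_0>0$. By compactness and Lemma 5.2, the optimal trajectories in question converge uniformly to the reference ones as $\epsilon\to0$, uniformly in the initial state.

For small $\epsilon$, such a trajectory is therefore a graph $w(x)$ in the region where $\zeta=1$ and $l=0$. It satisfies $|y-1|<\delta$ at $x=\tau_0$. In case (B), the same holds at $x=-\tau_0$, and it crosses $x=0$ before time $t_0$.

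Suppose the conclusion fails. In case (A), $w=O(x)$, so $y\to0$ as $x\to0^+$. In case (B), $w(0)\ne0$, so $|y|\to\infty$ as $x\to0$. Let $\tau_2<\tau_0$ be the first positive abscissa at which $|y-1|=\delta$. Let $-\tau_1>-\tau_0$ be the last negative one in case (B), and put $\tau_1=0$ in case (A).

On $(-\tau_1,\tau_2)$ we have $\chi=0$. By the Cauchy–Schwarz inequality and (5.3), the $L^1$-cost of this arc is
$$\mathcal E=\frac\Lambda2\int_{-\tau_1}^{\tau_2}\beta^2dx\ge(1-\delta)^2\frac\Lambda{\Lambda'}\,\mathcal E_0,\qquad\mathcal E_0:=\frac{\kappa Q}2\big(\tau_1^{2a-1}+\tau_2^{2a-1}\big).$$

Replace the arc by the graph with the same endpoints that follows $\Gamma$ on $[-(1-\delta)\tau_1,(1-\delta)\tau_2]$ and is affine on the remaining intervals. Along $\Gamma$ we have $\mathcal L=\frac\kappa2\beta^2$, and the affine pieces have slope at most $2\tau_i^{a-1}$ in absolute value. The new arc therefore costs at most $(1+4\Lambda\delta)\mathcal E_0$. By (5.4), it saves $c\,\mathcal E$, with $c>0$ independent of $\tau_0$ and $\epsilon$.

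The two arcs have different travel times, and we estimate the effect of this. Put $\tau=\tau_1+\tau_2$. Since $\mathcal E\ge c\tau^{2a-1}$,
$$\tau\le C\tau^{2-2a}\mathcal E.\tag{5.8}$$
On both arcs, $|v-1|\le C\sqrt{\tau\mathcal E}$. Their travel times $\int dx/v$ thus differ by some $\Delta\le C\tau\sqrt{\tau\mathcal E}$.

After the new arc, follow the old trajectory with this time shift. Stop at $T$, or continue with $\alpha=0$ if necessary. Since $L^1+l\ge0$, this adds at most $C\Delta$ to $\int(L^1+l)$.

The old trajectory is uniformly $\frac12$-Hölder. By (5.8), the two trajectories are at all times within
$$C\big(\tau+\sqrt{\tau\mathcal E}+\sqrt\Delta\big)\le C\tau^{1-a}\mathcal E$$
of each other. The same quantity bounds $C\Delta$ and the change in the terms involving $f$, $g$ and $g_0$, with $C$ independent of $\tau_0$ and of $\epsilon\le1$. If $\tau_0$ was chosen small, this is less than the saving $c\,\mathcal E$, which contradicts optimality. ∎

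## 6 Proof of the main results

*Proof of Theorem 2.1.* By Proposition 3.2, optimal trajectories starting from $\operatorname{supp}m_0$ stay in a fixed ball and are $C$-Lipschitz, uniformly in $\overline m$. Let $\mathcal C$ be the set of $C$-Lipschitz curves of probability measures on that ball which start at $m_0$. It is convex and compact in $C([0,T];\mathcal P_1)$.

Proposition 4.1 defines a map $\overline m\mapsto m$ from $\mathcal C$ to itself. If $\overline m_n\to\overline m$, every cluster point of the corresponding optimal trajectories from $z$ is optimal for $\overline m$, by lower semicontinuity. For a.e. $z$ the optimal trajectory is unique, so the whole sequence converges. The map is thus continuous, and Schauder's theorem gives a fixed point $m$.

The associated value function is bounded from below by (L1) and locally Lipschitz by Proposition 3.2. It is a viscosity solution by dynamic programming. Together with Proposition 4.1, this proves parts 1 and 2.

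For part 3, we use the argument of [14]. Let $\pi_1,\pi_2$ be equilibria, with cost functionals $J^1,J^2$. The quantities
$$\int J^1\,d(\pi_2-\pi_1)\qquad\text{and}\qquad\int J^2\,d(\pi_1-\pi_2)$$
are nonnegative by optimality, and their sum is nonpositive by monotonicity. Hence $\pi_2$ is concentrated on optimal trajectories for $J^1$. These are unique for a.e. initial state, so $\pi_2=\pi_1$. ∎

For the examples, we use two reductions.

First, for general $N$ we take $\sum_iL(x_i,v_i,\alpha_i)$, with $L$ given by (5.7). Each component of an optimal trajectory is optimal for the one-dimensional problem obtained by freezing the other components in the couplings. Lemmas 5.2 and 5.3 therefore apply to each component.

Second, replacing $L$ by $c^2L(z/c,\alpha/c)$ preserves (L) and $\Lambda$-ellipticity. The problem for this cost with data $f,g$ is equivalent to the problem for $L$ with data $c^{-2}f(c\,\cdot,s)$ and $c^{-2}g(c\,\cdot)$. These functions and their gradients are bounded by $M/c$ when $c\ge1$. We may thus assume $M\le\epsilon$.

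*Proof of Theorem 2.2.* Use case (A). If (1.3) had a solution, Lemma 3.1 with $\overline m=m$ would make all optimal controls bounded. This contradicts Lemma 5.3, and part 1 follows.

For part 2, take $m_0\in C_c^\infty$ positive at $(z_*,\dots,z_*)$. For small $\tau$, the set $\{\tau<x<2\tau,\ |y-1|<\delta/2\}^N$ has $m_0$-measure at least $c\tau^{N(1+a)}$.

By Lemma 5.2, at time $t>0$ each component of these agents satisfies $t\le x\le C$ and $|y-1|\le(2\tau/t)^\nu$. They therefore occupy a set of Lebesgue measure at most $C_t\tau^{N\nu}$. If $m(t)\in L^q$, Hölder's inequality gives
$$c\,\tau^{N(1+a)}\le C_t\|m(t)\|_{L^q}\,\tau^{N\nu(1-1/q)}=C_t\|m(t)\|_{L^q}\,\tau^{2N}.$$
Since $a<1$, this is false as $\tau\to0$. ∎

*Proof of Theorem 2.3.* Use case (B), with any smooth density $m_0$ supported in $\mathcal Z^N$. Lemma 5.3 gives the passage through $z_*$.

For a time $\tau$ after this passage, an agent stays in the part of a fixed ball where $|x_1|\le C\tau$ and $|v_1-1|\le C\sqrt\tau$. This set has measure $O(\tau^{3/2})$, while the integral in time of its mass is at least $\tau$. Hence $m\notin L^\infty$.

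If $F=G=0$, Lemma 5.2 gives uniqueness and shows that every component lies on $\Gamma$ from time $t_0$ on. Before rescaling, the graph is $v_i=(1+\frac32|x_i|^a)^{2/3}$, $i=1,\dots,N$. ∎

## 7 Appendix: the critical exponent

*Proof of Proposition 2.1.* We keep the notation of Section 5, now with $Q=\Lambda$. For $x>0$, put $U=-\Lambda w^2/(2x)$ and
$$\ell=-(U_x+\beta U_w)=\tfrac\Lambda2\beta^2-\tfrac\Lambda2(\beta-w/x)^2.$$
When $y=1$ and $\sigma=a$, we have $\ell=\frac12\beta^2$. Take $\mathcal Z=\{z_*\}$, with reference trajectory $\Gamma$, and fix the cutoff $\zeta$. Only a bounded range of $x$ then matters.

Choose a smooth $\psi$ with $\psi''\ge\frac12$ and $\frac12\sigma^2\le\psi\le\frac\Lambda2\sigma^2$. We require $\psi=\frac\Lambda2\sigma^2$ for $\sigma\le\sigma_0$, where $0<\sigma_0<\frac14$, and $\psi=\frac12\sigma^2$ for $\sigma\ge\frac14$. For $\sigma>0$, one can take $\psi=\frac12c(\log\sigma)\sigma^2$, with $c$ decreasing slowly from $\Lambda$ to $1$.

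With $\theta$ as before and $\epsilon>0$ small, put
$$\mathcal L^0=x^{2a-2}\psi(\sigma)-\epsilon\theta(\sigma),\qquad\ell^+=\ell+\epsilon\big(\sqrt{1+(\sigma-a)^2}-1\big).$$
Take $\chi\in C_c^\infty((\frac12,\frac32);[0,1])$ with $\chi(1)=1$. Define $\mathcal L=\frac\Lambda2\beta^2$ for $x\le0$, and
$$\mathcal L=(1-\chi(y))\tfrac\Lambda2\beta^2+\chi(y)\max\nolimits_\epsilon(\mathcal L^0,\ell^+)\qquad\text{for }x>0.$$

For small $\epsilon$, both $\mathcal L^0$ and $\ell^+$ have positive second derivative in $\beta$, and $\mathcal L^0\ge0$. If $\sigma\le\sigma_0$ and $y\ge\frac12$, then
$$\mathcal L^0-\ell=\tfrac\Lambda2x^{2a-2}(y-\sigma)^2\ge c(1+\sigma^2).$$
Hence $\mathcal L=\frac\Lambda2\beta^2$ for $\sigma\le\sigma_0$ when $\epsilon$ is small. As in (5.5), it follows that $\mathcal L$ is smooth and $|\mathcal L_x|\le C|\beta|^\gamma$. Moreover,
$$\mathcal L_{\beta\beta}>0,\qquad\max\{0,\tfrac12\beta^2-\epsilon\}\le\mathcal L\le\tfrac\Lambda2\beta^2+C(1+|\beta|).$$

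Finally, $\mathcal L\ge\ell$ for $x>0$. Equality holds along $\Gamma$, where $\mathcal L^0=\ell-\epsilon$ and $\ell^+=\ell$.

Truncate $U$ and define $L$ by (5.7), as in case (A). This cost satisfies (L), and the first paragraph of the proof of Lemma 5.2 shows that $\Gamma$ is optimal from $(z_*,0)$. Its control is unbounded, so Lemma 3.1 excludes a solution. For $N\ge2$, sum over the components. ∎
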